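# Absence of Free Boundary Singularities for a Kirchhoff-Type Evolution Variational Inequality with a Smooth Uniformly Convex Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient flow of a Kirchhoff energy below a convex obstacle $\psi$ in a bounded convex domain of $\mathbb R^N$, $N\ge2$. There is no load, $\psi$ is positive on the boundary and negative somewhere, and the initial state is $\min\{\psi,0\}$. If $\psi$ is $C^3$ with positive definite Hessian, we prove that the free boundary has no singular point at any positive time, and that the coincidence set is always $C^1$-diffeomorphic to a closed ball. If $\psi$ is only convex and Lipschitz, the coincidence set is always connected. For the heat operator, the same conclusions hold for moving obstacles that are jointly convex and nonincreasing in time. As an application, for $C^1$ data, the cost of an optimal control problem is Gâteaux differentiable at every smooth uniformly convex obstacle of the above kind.

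## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded convex domain, let $\psi$ be convex and Lipschitz on $\overline\Omega$, and put
$$\mathcal K_\psi=\{u\in H^1_0(\Omega):u\le\psi\},\qquad \|u\|=\|\nabla u\|_{L^2(\Omega)}.$$
Let $h:[0,\infty)\to\mathbb R$ satisfy: $(h_1)$ $h$ is continuous; $(h_2)$ $\inf h>0$. The model is Kirchhoff's coefficient $h(r)=a+br^2$. Wang, Wu and Zhou [1] treated existence questions for the inequality
$$h(\|u\|)\int_\Omega\nabla u\cdot\nabla(v-u)\,dx\ge\int_\Omega\big(\lambda f(x,u)-\mu\tau(w)\big)(v-u)\,dx,\quad\forall v\in\mathcal K_\psi,\tag{1}$$
and for a control problem governed by it. Their obstacle is convex, but their arguments do not use this. We ask what convexity implies for the coincidence set during the whole evolution towards equilibrium.

We take $\lambda=\mu=0$ and let the obstacle itself produce the contact. Thus, in place of the condition $\psi\ge0$ of [1], we assume $\psi>0$ on $\partial\Omega$ and $\min\psi<0$. The gradient flow associated with (1) is the following problem: find $u(t)\in\mathcal K_\psi$, with $u(0)=\min\{\psi,0\}$, such that
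$$\int_\Omega u_t(v-u)\,dx+h(\|u\|)\int_\Omega\nabla u\cdot\nabla(v-u)\,dx\ge0,\quad\forall v\in\mathcal K_\psi,\ \text{a.e. }t>0.\tag{2}$$
A change of time turns (2) into
$$\max\{u_t-\Delta u,\ u-\psi\}=0\ \text{ in }Q=\Omega\times(0,T),\qquad u=\min\{\psi,0\}\ \text{ on }\partial_pQ,\tag{3}$$
where $\partial_pQ$ is the parabolic boundary. In (3) we also allow $\psi$ to depend on $t$. For a fixed obstacle, (3) is an integrated one-phase Stefan problem. Also, $-u$ is the value of stopping a killed Brownian motion with finite horizon and reward $(-\psi)^+$.

For the stationary problem in the plane, Lewy and Stampacchia [2] proved that a strictly convex analytic obstacle in a convex domain gives a coincidence set bounded by an analytic Jordan curve; see also [3]. Sakaguchi [4] obtained star-shaped coincidence sets in higher dimensions under further conditions on the obstacle. Schaeffer [5] showed that, without convexity, smooth obstacles can produce very irregular free boundaries. Singular points are absent for generic data in dimensions up to four [6], five [7] and six [8].

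For the evolution problem, Caffarelli [9] and Caffarelli, Petrosyan and Shahgholian [10] developed the local theory of regular points. Figalli, Ros-Oton and Serra [11] estimated the size of the singular set in the Stefan problem. Regularity at all times has been obtained in one space dimension under sign conditions [12], for star-shaped data [13], for American options with convex payoffs [14], and for small, nearly spherical data [15].

Our aim is to show that, for smooth data, uniform convexity of the obstacle excludes singular points at every time and in every dimension (Theorems 2 and 4). We assume no symmetry, smallness, star-shapedness or genericity. For moving obstacles the free boundary need not be monotone in time. For nonsmooth convex obstacles we obtain connectedness (Theorem 3). To our knowledge these results are new already for $N=2$.

Write $\Lambda_t=\{x\in\Omega:u(x,t)=\psi(x,t)\}$. The central fact is the inclusion
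$$\nabla u(\Omega,t)\subset\nabla\psi(\Lambda_t,t).\tag{4}$$
It makes $\Lambda_t$ a retract of $\Omega$, and it is incompatible with a singular blow-up. Unlike regularity of the free boundary, it survives limits. We prove it first for stationary problems in arbitrary dimension. We then realize $u(\cdot,t)$ as a limit of central sections of stationary solutions in $\mathbb R^{N+n}$, as $n\to\infty$.

Several ideas have earlier sources. The gradient map is used in the planar theory [2, 3]. Lemma 3 is related to the work of Lewy [16] and of Gleason and Wolff [17] on Hessians of harmonic functions. Combining such an inequality with a deformation of the data follows the constant rank method of Caffarelli and Friedman [18]. The view of parabolic equations as high-dimensional limits of elliptic ones appears in Perelman [19] and was developed by Davey [20].

Section 2 collects the hypotheses and the local theory. Section 3 contains the stationary tools. The main theorems are proved in Section 4 and applied to optimal control in Section 5.

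## 2. Preliminary

The symbols $\nabla$, $D^2$, $\Delta$ refer to space variables. Our hypotheses on the obstacle in (3) are:

- $(\psi_1)$ $\psi$ is Lipschitz and jointly convex on $\overline Q$, and nonincreasing in $t$;
- $(\psi_2)$ $\psi>0$ on $\partial\Omega\times[0,T]$;
- $(\psi_3)$ $\psi\in C^3(Q)$ and $D^2\psi>0$ in $Q$.

By taking the supremum of its supporting affine functions at interior points, we extend $\psi$ to $\mathbb R^{N+1}$ preserving $(\psi_1)$.

**Definition 1.** The solution of (3) is the unique $u\in C(\overline Q)$, with the given boundary values, such that $u\le\psi$, $u$ is subcaloric in $Q$, and $u$ is caloric in $\{u<\psi\}$.

Its existence and its agreement with the variational solution are classical [21]. By the maximum principle, every continuous subcaloric $z\le\psi$ with $z\le u$ on $\partial_pQ$ satisfies $z\le u$. We call this *comparison*.

Assume $(\psi_1)$, $(\psi_2)$, and let $L$ be a Lipschitz constant of $\psi$. Comparison with the convex function $-L\operatorname{dist}(x,\partial\Omega)$ and with forward time translates of $u$ gives
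$$-L\operatorname{dist}(x,\partial\Omega)\le u\le0,\qquad u_t\le0.\tag{5}$$
Hence the solutions for two sets of data satisfy, on their common domain,
$$|u-u'|\le\sup|\psi-\psi'|+L\,d_H(\Omega,\Omega'),\tag{6}$$
where $d_H$ is the Hausdorff distance. The set $\Lambda_t$ is compact and lies in $\{\psi(\cdot,t)\le0\}$. If $\min\psi(\cdot,t)<0$, comparison with this constant shows that $\Lambda_t$ contains all minimizers of $\psi(\cdot,t)$.

**Remark 1.** Solutions of (2) are taken in $C([0,\infty);H^1_0)\cap H^1_{\rm loc}([0,\infty);L^2)$. For $h\equiv1$ there is exactly one, denoted by $\bar u$, and $\|\bar u(s)\|$ is nonincreasing [22]. The substitution $ds=h(\|u\|)\,dt$ shows that (2) has exactly one solution, namely
$$u(t(s))=\bar u(s),\qquad t(s)=\int_0^s\frac{dr}{h(\|\bar u(r)\|)}.\tag{7}$$
Here $t(\cdot)$ is a $C^1$ diffeomorphism of $[0,\infty)$.

**Definition 2.** A *smooth pair* $(G,\Psi)$ in $\mathbb R^d$, $d\ge3$, consists of a bounded convex domain whose boundary is smooth with positive principal curvatures, and a function $\Psi\in C^\infty(\overline G)$ with $D^2\Psi>0$ on $\overline G$, $\Psi>0$ on $\partial G$ and $\min\Psi<0$. Its solution $U$ is defined by
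$$\max\{-\Delta U,\ U-\Psi\}=0\ \text{ in }G,\qquad U=0\ \text{ on }\partial G,$$
and its coincidence set is $K=\{U=\Psi\}$.

The function $U$ is $C^{1,1}$, smooth near $\partial G$ and negative in $G$. By Hopf's lemma, $\partial_\nu U>0$ on $\partial G$. Comparison and (6) hold in this setting too.

Under $(\psi_1)$–$(\psi_3)$, the function $v=\psi-u$ satisfies
$$v\ge0,\qquad \Delta v-v_t=F\chi_{\{v>0\}},\tag{8}$$
with $F=\Delta\psi-\psi_t$ positive and locally Lipschitz. So does $\Psi-U$, regarded as independent of time, with $F=\Delta\Psi$. For $X=(x,t)$ put $C_r(X)=B_r(x)\times(t-r^2,t+r^2)$.

**Definition 3.** The free boundary of a solution of (8) is the space-time boundary of $\{v>0\}$ inside its domain. A *blow-up* at a free boundary point $X_0=(x_0,t_0)$ is a locally uniform limit of $r^{-2}v(x_0+rx,t_0+r^2t)$ along a sequence $r\to0$. The point is *regular*, with direction $e$, $|e|=1$, if some blow-up equals $\frac12F(X_0)(x\cdot e)_+^2$. Otherwise it is *singular*.

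The following facts can be found in [10]. For (a) with variable $F$ see [23]; part (b) is the usual consequence of the maximum principle.

**Theorem 1.** *Let $v$ solve (8) in an open subset of $\mathbb R^d\times\mathbb R$, with $F$ positive and locally Lipschitz.*

*(a) $|D^2v|+|v_t|$ is locally bounded, in terms of local bounds for $v$ and for the Lipschitz norm of $F$.*

*(b) If $(x,t)\in\overline{\{v>0\}}$, the supremum of $v$ over $B_r(x)\times(t-r^2,t)$ is at least $r^2\inf F/(2d+1)$, the infimum being taken over the same cylinder.*

*(c) If $F$ is constant, every blow-up coincides for $t\le0$ either with some $\frac12F(x\cdot e)_+^2$ or with a nonzero polynomial*
$$\beta t+\tfrac12Px\cdot x,\qquad P=P^{\mathsf T}\ge0.\tag{9}$$

For variable $F$, blow-ups exist by (a), solve (8) with a constant right-hand side, and have the origin as a free boundary point by (b). A blow-up of a blow-up at the origin is again a blow-up. The modulus of the difference of two solutions with the same $F$ is subcaloric, so a solution of quadratic growth is determined by its past. Hence **at every singular point some blow-up has the form (9) for $t\le0$.**

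The next lemma is a version of the standard directional monotonicity argument [10, 24].

**Lemma 1.** *Let $v_k\to v$ locally uniformly be solutions of (8), with right-hand sides $F_k\to F$ that are locally uniformly Lipschitz. Let $X_0$ be a regular point of $v$ with direction $e$.*

*(i) For each $\delta\in(0,1)$ there are $r>0$ and a neighbourhood of $X_0$ in which, for all large $k$, $v_k$ is nondecreasing in every direction $(\xi,\tau)$ with $|\xi|=1$, $\xi\cdot e\ge\delta$, $|\tau|\le r$.*

*(ii) If $X_k\to X_0$ and $v_k(X_k)>0$, then $D^2v_k(X_k)\zeta\to0$ for every $\zeta\perp e$.*

*Proof.* (i) Take $X_0=0$, $F_0=F(0)$ and $V_0=\frac12F_0(x\cdot e)_+^2$. Rescaled solutions that converge locally uniformly to $V_0$ also converge in $W^{1,1}_{\rm loc}$ of space-time. Indeed, their first derivatives are bounded by (a), converge where $x\cdot e>0$ by interior estimates, and eventually vanish where $x\cdot e<0$ by (b).

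Given $\varepsilon>0$, we can therefore fix $r$ so that, for all large $k$, the function $V=r^{-2}v_k(rx,r^2t)$ is $\varepsilon$-close to $V_0$ in $W^{1,1}(C_3)$, and its right-hand side is $\varepsilon$-close to $F_0$ in Lipschitz norm. For $0<\eta\le1$ and $|\tau|\le1$ put
$$Z=\frac{V(x+\eta\xi,t+\eta\tau)-V(x,t)}{\delta\eta}-V(x,t).$$
The same expression formed with $V_0$ is nonnegative in $C_2$, so $\|Z^-\|_{L^1(C_2)}\le C\varepsilon/\delta$. We have $Z\ge0$ on $\{V=0\}$. If $\varepsilon$ is small, $\Delta Z-Z_t\le-F_0/2$ in $\{V>0\}$. Thus $Z^-$ is subcaloric, and $Z\ge-C\varepsilon/\delta$ in $C_1$.

For $(y,s)\in C_{1/2}$, consider in $B_{1/2}(y)\times(s-\frac14,s]$ the function
$$Z+\frac{F_0}{2(2d+1)}\big(|x-y|^2+s-t\big).$$
It is supercaloric where $V>0$ and nonnegative where $V=0$. For small $\varepsilon$ it is nonnegative on the parabolic boundary. Hence $Z(y,s)\ge0$, which gives (i).

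(ii) Let $\rho_k$ be the largest radius with $C_{\rho_k}(X_k)\subset\{v_k>0\}$. By (i), applied to the constant sequence, $X_0$ is a limit of interior points of $\{v=0\}$. At each such point $v_k$ eventually vanishes, by (b). So $\rho_k\to0$.

The functions $\rho_k^{-2}v_k(x_k+\rho_kx,t_k+\rho_k^2t)$ have a zero in $\overline{C_1}$ and are locally bounded by (a). Along subsequences they converge, and by Schauder estimates so do their spatial Hessians at the origin. By (i), every limit is nondecreasing in all spatial directions $\xi$ with $\xi\cdot e>0$. It therefore depends only on $x\cdot e$ and $t$. ∎

**Lemma 2.** *Suppose that $\Lambda=\{v(\cdot,t_0)=0\}$ is compact and all free boundary points of $v$ at time $t_0$ are regular. Then $\Lambda$ is the closure of a $C^1$ open set. Near each of these points, the free boundary is a graph $x\cdot e=\gamma(x',t)$, $x'\in e^\perp$, with $\gamma$ Lipschitz.*

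*Suppose also that $v_k\to v$ as in Lemma 1, that each $v_k$ satisfies the same assumptions, and that the sets $\Lambda^k=\{v_k(\cdot,t_0)=0\}$ lie in a fixed compact set. Then $\Lambda^k$ is $C^1$-diffeomorphic to $\Lambda$ for large $k$.*

*Proof.* Lemma 1(i) gives the graph. Its spatial Lipschitz constant is arbitrarily small in a small enough neighbourhood of the base point. This holds at every boundary point, so $\partial\Lambda$ is $C^1$.

Choose a smooth vector field close to the outer unit normal on $\partial\Lambda$, and use its flow to parametrize a thin collar of $\partial\Lambda$. By uniform convergence and (b), $\Lambda^k$ agrees with $\Lambda$ outside the middle half of the collar for large $k$. By Lemma 1(i) and compactness, the field points strictly out of $\Lambda^k$ along $\partial\Lambda^k$. Each flow line in the collar therefore crosses $\partial\Lambda^k$ exactly once, transversally. Sliding along these lines gives the diffeomorphism. ∎

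## 3. A Retraction onto the Coincidence Set

We first show that (4) excludes singular points.

**Proposition 1.** *Let $(\psi_1)$–$(\psi_3)$ hold. Suppose that $\min\psi(\cdot,t_0)<0$ and that (4) holds at $t_0\in(0,T)$. Then*
$$R=\big(\nabla\psi(\cdot,t_0)\big)^{-1}\circ\nabla u(\cdot,t_0)$$
*is a locally Lipschitz retraction of $\Omega$ onto $\Lambda_{t_0}$, and every free boundary point at time $t_0$ is regular. The same is true for a smooth pair with $\nabla U(G)\subset\nabla\Psi(K)$.*

*Proof.* The argument is the same in both cases. The map $\nabla\psi(\cdot,t_0)$ is a diffeomorphism onto its image, and $\nabla u=\nabla\psi$ on $\Lambda_{t_0}$. So $R$ is a retraction, locally Lipschitz by Theorem 1(a). In particular, $\Lambda_{t_0}$ is connected.

Suppose that $(x_0,t_0)$ is singular. Take a blow-up $V$ of the form (9), along radii $r_j$, and put $A=D^2\psi(x_0,t_0)$ and $M=A-P$.

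At a point with $t<0$ and $V>0$, the spatial Hessians of the rescaled functions converge. Off the coincidence set, $\Delta u=u_t\le0$. Hence
$$\operatorname{tr}M\le0.\tag{10}$$
The spatial gradients converge locally uniformly, so
$$R(x_0+r_jx)=x_0+r_jA^{-1}Mx+o(r_j).$$
These points belong to $\Lambda_{t_0}$. Thus $V(A^{-1}Mx,0)=0$ for all $x$, and since $P\ge0$ this means $PA^{-1}M=0$. Consequently
$$M=(M+P)A^{-1}M=MA^{-1}M\ge0.$$
With (10), this gives $M=0$, that is, $P=A>0$.

The spheres $\partial B_{r_j}(x_0)$ therefore miss $\Lambda_{t_0}$ for large $j$. By connectedness, $\Lambda_{t_0}=\{x_0\}$. Then (4) says that $u(\cdot,t_0)$ is affine, hence zero. This contradicts $u\le\psi$ and $\min\psi(\cdot,t_0)<0$. ∎

For a harmonic function $U$, let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $D^2U$, and write $\sigma=\lambda_2$. If $\sigma>0$, the Hessian has one negative and $d-1$ positive eigenvalues.

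**Lemma 3.** *Let $U$ be harmonic in an open subset of $\mathbb R^d$, $d\ge3$, with $\sigma>0$. Then $\sigma^{(d-2)/d}$ is superharmonic.*

*Proof.* Fix a point, taken as the origin, and diagonalize $D^2U(0)$. It suffices to find a smooth $\bar\sigma\ge\sigma$ near $0$, with $\bar\sigma(0)=\sigma(0)$, such that
$$\Delta\bar\sigma\le\frac2d\,\frac{|\nabla\bar\sigma|^2}{\bar\sigma}\quad\text{at }0.\tag{11}$$
Indeed, the continuous function $\sigma^{(d-2)/d}$ then has at each point an upper support function with nonpositive Laplacian there.

Put $c=\sigma(0)$, $b=c-\lambda_1(0)$, and $b_j=\lambda_j(0)-c\ge0$ for $j\ge3$. Sums over $j$ run from $3$ to $d$. Put $B(x)=D^2U(x)-cI$ and $E_{il}=\partial_2\partial_i\partial_lU(0)$. Harmonicity gives
$$b=dc+\sum_jb_j,\qquad \sum_jE_{jj}=-E_{11}-E_{22}.\tag{12}$$
Define
$$\xi_j(x)=\frac{E_{11}x_j-E_{1j}x_1}{b},\qquad \eta(x)=e_2+\sum_j\xi_j(x)e_j.$$
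Let $\bar\sigma(x)$ be the larger eigenvalue of the quadratic form $D^2U(x)$ restricted to the plane spanned by $e_1$ and $\eta(x)$. By the min–max principle $\bar\sigma\ge\sigma$, with equality at $0$. Since $b>0$, $\bar\sigma$ is smooth near $0$.

Expanding this eigenvalue in the orthonormal basis $e_1,\eta/|\eta|$ gives
$$\bar\sigma=c+B_{22}+\frac{B_{12}^2}{b}+\sum_j\big(2\xi_jB_{2j}+b_j\xi_j^2\big)+O(|x|^3).$$
Thus $\partial_i\bar\sigma(0)=E_{2i}$. Since $B_{22}$ is harmonic, (12) yields
$$\begin{aligned}
\tfrac12\Delta\bar\sigma(0)&=\frac1b\sum_{i=1}^dE_{1i}^2+\sum_j\Big(\frac{2(E_{11}E_{jj}-E_{1j}^2)}{b}+\frac{b_j(E_{11}^2+E_{1j}^2)}{b^2}\Big)\\
&=\frac{E_{12}^2}{b}-\frac{2E_{11}E_{22}}{b}-\frac{dc}{b^2}E_{11}^2-\sum_j\frac{b-b_j}{b^2}E_{1j}^2\\
&\le\frac{E_{12}^2+E_{22}^2}{dc}.
\end{aligned}$$
In the last step we used $b\ge dc$ and $b\ge b_j$, and completed the square in $E_{11}$. This proves (11). ∎

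**Lemma 4.** *Let $(G,\Psi)$ be a smooth pair with $D^2\Psi\ge\kappa I$, $\kappa>0$, and $\Psi\ge-m$. If $\sigma>0$ in $G\setminus K$, then $\nabla U(G)\subset\nabla\Psi(K)$, all free boundary points are regular, and*
$$\sigma\ge\kappa\,\big(|U|/m\big)^{d/(d-2)}\quad\text{in }G\setminus K.\tag{13}$$

*Proof.* On $\partial G$ we have $\nabla U=(\partial_\nu U)\nu$, and the Gauss map is a diffeomorphism. So $\Sigma=\nabla U(\partial G)$ is a radial graph over the unit sphere. The field $\nabla U$ points outward, so $\deg(\nabla U,G,p)$ equals $1$ for $p$ inside $\Sigma$. It equals $0$ for $p$ outside $\Sigma$.

Let $p\notin\Sigma\cup\nabla\Psi(K)$. Every preimage of $p$ lies in $G\setminus K$, where $\det D^2U<0$. The degree is thus minus the number of preimages, and so there are none. The set $\nabla U(G\setminus K)\setminus\nabla\Psi(K)$ is therefore open and contained in $\Sigma$, hence empty. This proves the inclusion, and Proposition 1 gives regularity.

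As $x\in G\setminus K$ approaches a free boundary point with direction $e$, Lemma 1(ii) shows that $D^2U(x)\ge\kappa-o(1)$ on $e^\perp$. Hence $\liminf\sigma\ge\kappa$ there. By Lemma 3, the function
$$(\sigma/\kappa)^{(d-2)/d}+U/m$$
is superharmonic in $G\setminus K$. Its lower limits on $\partial K\cup\partial G$ are nonnegative, and (13) follows. ∎

**Proposition 2.** *Every smooth pair satisfies $\nabla U(G)\subset\nabla\Psi(K)$.*

*Proof.* By Lemma 4 it suffices to prove $\sigma>0$ in $G\setminus K$. Choose the origin and $\rho>0$ so that $\Psi(0)<0$ and $\overline B_{2\rho}\subset G$. First deform $\Psi$ linearly to $|x|^2-\rho^2$. Then deform $G$ to $B_{2\rho}$ through Minkowski combinations. This gives a path of smooth pairs, indexed by $\theta\in[0,1]$, with common constants $\kappa$ and $m$. By (6), $U_\theta$ depends continuously on $\theta$. Let $\Theta$ be the set of $\theta$ for which $\sigma_\theta>0$ in $G_\theta\setminus K_\theta$.

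*$\Theta$ is nonempty.* For the final pair, $U$ is radial. Since $\Psi-U$ is subharmonic, no component of $G\setminus K$ is compactly contained in $G$. So $G\setminus K$ is an annulus, on which $U=c_1-c_2|x|^{2-d}$ with $c_2>0$. Hence $\sigma>0$.

*$\Theta$ is closed.* Estimate (13) passes to the limit by interior estimates for harmonic functions, and $U_\theta<0$.

*$\Theta$ is open.* Otherwise there are $\theta_k\to\theta\in\Theta$ and $x_k\in G_{\theta_k}\setminus K_{\theta_k}$ with $\sigma_{\theta_k}(x_k)\le0$ and $x_k\to x\in\overline{G_\theta}$. There are four cases.

- If $x\in G_\theta\setminus K_\theta$, interior convergence gives $\sigma_\theta(x)\le0$, which is false.
- The case $x\in\operatorname{int}K_\theta$ is excluded by Theorem 1(b).
- If $x\in\partial K_\theta$, this point is regular by Lemma 4. Then Lemma 1(ii) gives $\liminf\sigma_{\theta_k}(x_k)\ge\kappa$.
- Let $x\in\partial G_\theta$. The coincidence sets stay uniformly away from the boundaries, so boundary Schauder estimates give $D^2U_{\theta_k}(x_k)\to D^2U_\theta(x)$. On the tangent hyperplane, this limit is $\partial_\nu U_\theta$ times the second fundamental form, which is positive definite. Its second eigenvalue is therefore positive.

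Each case is contradictory. Hence $\Theta=[0,1]$. ∎

## 4. Regularity of the Free Boundary for the Evolution Variational Inequality

We now represent each time slice of $u$ by stationary solutions in higher dimensions.

**Proposition 3.** *Let $(\psi_1)$, $(\psi_2)$ hold, let $t_0\in(0,T)$, and suppose $\min\psi(\cdot,t_0)<0$. For every small $\varepsilon>0$ there are $n\ge1$ and a smooth pair $(G,\Psi)$ in $\mathbb R^N_x\times\mathbb R^n_y$, invariant under $y\mapsto-y$, with the following properties. The section $G_0=\{x:(x,0)\in G\}$ lies in $\Omega$ and contains all points of $\Omega$ at distance at least $\varepsilon$ from $\partial\Omega$. In $G_0$,*
$$0\le\Psi(x,0)-\psi(x,t_0)\le\varepsilon,\qquad|U(x,0)-u(x,t_0)|\le C(\Omega)\,\varepsilon.\tag{14}$$

*Proof. Step 1: a gradual start.* Let $m=\max_{\overline Q}|\psi|$ and $\psi_\delta=\psi+\max\{-t,0\}/\delta$. This obstacle is convex, Lipschitz and nonincreasing in $t$. It is nonnegative on $\overline\Omega$ for $t\le-m\delta$. Let $u_\delta$ be the corresponding solution in $\Omega\times(-\infty,T)$ that vanishes for $t\le-m\delta$.

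Put $u_0=\min\{\psi(\cdot,0),0\}$ and choose a smooth $\hat u_0$ with $u_0-\varepsilon\le\hat u_0\le u_0$. Comparison with $\hat u_0-(t+m\delta)\max|\Delta\hat u_0|$ on $[-m\delta,0]$ shows that $u_0-2\varepsilon\le u_\delta(\cdot,0)\le u_0$ if $\delta$ is small. Fix such a $\delta$. Comparison then gives $|u_\delta-u|\le2\varepsilon$ in $Q$. Comparison of time translates shows that $u_\delta$ is $L_\delta$-Lipschitz in $t$, where $L_\delta$ is a Lipschitz constant of $\psi_\delta$.

*Step 2: lifting.* Let $\tilde u$ be the mollification of $u_\delta$ in $t$ at a scale $\eta<\min\{\varepsilon/L_\delta,T-t_0\}$. For $t\le t_0$ it has the following properties.

- $\tilde u\le0$, $|\tilde u-u_\delta|\le\varepsilon$, and $\tilde u_{tt}$ is bounded.
- $\tilde u=0$ for $t\le-m\delta-\eta$.
- $\Delta\tilde u-\tilde u_t\ge0$, with equality where $\tilde u<\psi_\delta-3\varepsilon$. Indeed, at such a point $u_\delta<\psi_\delta$ throughout the interval of mollification.

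With $t=t_0-|y|^2/(2n)$, define on $\overline\Omega\times\mathbb R^n$
$$W(x,y)=\tilde u(x,t),\qquad\Phi(x,y)=\psi_\delta(x,t).$$
The function $\Phi$ is convex, because $t$ is concave in $y$ and $\psi_\delta$ is convex and nonincreasing in time. In the sense of distributions,
$$\Delta_{x,y}W=\Delta\tilde u-\tilde u_t+\frac{2(t_0-t)}{n}\,\tilde u_{tt}.$$
Fix $n$ so large that the last term is at most $\varepsilon$ in modulus. Then
$$\Delta_{x,y}W\ge-\varepsilon\ \text{ everywhere},\qquad\Delta_{x,y}W\le\varepsilon\ \text{ in }\{W<\Phi-3\varepsilon\}.\tag{15}$$

*Step 3: comparison.* The sets $\{\Phi\le0\}$, $\{W\le-\varepsilon\}$ and $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\varepsilon\}\times\{0\}$ are compact in $\Omega\times\mathbb R^n$. Choose a symmetric, smooth, positively curved convex domain $G\Subset\Omega\times\mathbb R^n$ containing them. Mollify $\Phi$ with a radial kernel and add a small positive multiple of $|x|^2+|y|^2$. This gives a symmetric $\Psi$ with $\Phi\le\Psi\le\Phi+\varepsilon$ on $\overline G$. For small $\varepsilon$, $(G,\Psi)$ is a smooth pair.

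Let $\Omega\subset B_\rho$ and $q=\varepsilon(\rho^2-|x|^2)/(2N)$. By (15), $W-q-\varepsilon$ is subharmonic. It lies below $\min\{\Psi,0\}$, hence below $U$.

In the other direction, $U-W-q$ is subharmonic in $G\cap\{W<\Phi-3\varepsilon\}$. It is at most $4\varepsilon$ on the rest of $G$ and on $\partial G$. So $U\le W+q+4\varepsilon$. Setting $y=0$ gives (14). ∎

**Theorem 2.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded and convex, let $(\psi_1)$–$(\psi_3)$ hold, and let $u$ solve (3). Let $t_0\in(0,T)$ be any time with $\min\psi(\cdot,t_0)<0$. Then:*

*(i) inclusion (4) holds at $t_0$;*

*(ii) every free boundary point at time $t_0$ is regular, and near it the free boundary is a graph in a spatial direction, Lipschitz in space and time;*

*(iii) $\Lambda_{t_0}$ has $C^1$ boundary and is $C^1$-diffeomorphic to a closed $N$-dimensional ball.*

*Proof.* (i) Take pairs $(G_k,\Psi_k)$ from Proposition 3 with $\varepsilon\to0$. Fix $x_0\in\Omega$ and put $p=\nabla u(x_0,t_0)$. Since $u(\cdot,t_0)$ is locally $C^{1,1}$, the function
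$$u(x,t_0)-p\cdot x+C|x-x_0|^2$$
has a strict local minimum at $x_0$ if $C$ is large. Replacing $u(\cdot,t_0)$ by $U_k(\cdot,0)$ and using (14), we obtain local minima $x_k\to x_0$. Thus $p_k=\nabla_xU_k(x_k,0)\to p$. By symmetry, $\nabla_yU_k(x_k,0)=0$.

Proposition 2 gives a coincidence point $(x_k',y_k')$ with $\nabla_{x,y}\Psi_k(x_k',y_k')=(p_k,0)$. The gradient of $\Psi_k$ takes the same value at $(x_k',-y_k')$, so strict convexity forces $y_k'=0$.

By (14), the points $x_k'$ lie in the compact set $\{\psi(\cdot,t_0)\le0\}$, and a subsequence converges to some $x'\in\Lambda_{t_0}$. Passing to the limit in the supporting plane inequality for $\Psi_k(\cdot,0)$ gives $p=\nabla\psi(x',t_0)$.

(ii) This follows from (i), Proposition 1 and Lemma 2.

(iii) Choose the origin and $\rho$ so that $\psi(0,t_0)<0$ and $\overline B_{2\rho}\subset\Omega$. Deform $\psi$ linearly to $|x|^2-\rho^2$, and then $\Omega$ to $B_{2\rho}$ through Minkowski combinations. The hypotheses, and hence (i) and (ii), hold along the whole path. By (6) and Lemma 2, the diffeomorphism type of $\Lambda_{t_0}$ is locally constant along it. At the end of the path, $\Lambda_{t_0}$ is connected and rotationally invariant, contains the origin, and has nonempty interior. It is a ball. ∎

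**Theorem 3.** *Let $\Omega$ be bounded and convex, assume only $(\psi_1)$ and $(\psi_2)$, and let $u$ solve (3). Then $\Lambda_{t_0}$ is connected for every $t_0\in(0,T)$ with $\min\psi(\cdot,t_0)<0$.*

*Proof.* Let $x_0\in\Lambda_{t_0}$. Take mollifications $\hat\psi_k$ with $\psi\le\hat\psi_k\le\psi+k^{-2}$, and put
$$\psi_k=\hat\psi_k+\frac1k\Big(|x-x_0|^2+t_0-t-\frac2k\Big).$$
For large $k$ these obstacles satisfy $(\psi_1)$–$(\psi_3)$, and their solutions $u_k$ converge uniformly to $u$.

We claim that $u_k$ touches $\psi_k$ in the set
$$\{t\le t_0,\ |x-x_0|^2+t_0-t<2/k\}.$$
Outside this set, $\psi_k\ge\psi$ for $t\le t_0$. If the claim failed, we would have $u_k\ge u$ on the parabolic boundary and on the coincidence set of $u_k$, up to time $t_0$. The maximum principle would give $u_k(x_0,t_0)\ge u(x_0,t_0)$. But $\psi_k(x_0,t_0)<\psi(x_0,t_0)=u(x_0,t_0)$, a contradiction.

So there are coincidence points $(x_k,t_k)\to(x_0,t_0)$ of $u_k$. By Theorem 2, the coincidence set of $u_k$ at time $t_k$ is connected. It contains the minimizer of $\psi_k(\cdot,t_k)$. A Hausdorff limit of these sets is a connected subset of $\Lambda_{t_0}$ containing $x_0$ and a minimizer of $\psi(\cdot,t_0)$. The minimizers form a convex subset of $\Lambda_{t_0}$, so $\Lambda_{t_0}$ is connected. ∎

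Combining Theorems 2 and 3 with (7), we obtain the result for the Kirchhoff flow.

**Theorem 4.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded and convex, and let $h$ satisfy $(h_1)$, $(h_2)$. Let $\psi=\psi(x)$ be convex and Lipschitz, positive on $\partial\Omega$, and negative somewhere. Then the coincidence set of the solution of (2) is connected for every $t>0$.*

*If moreover $\psi\in C^3(\Omega)$ and $D^2\psi>0$, then this set is $C^1$-diffeomorphic to a closed ball for every $t>0$, and the free boundary, written in the time variable $s$ of (7), has no singular point.*

**Remark 2.** Theorem 2 also covers coincidence sets that grow. Let $0\in\Omega$ and $\psi=\frac12Ax\cdot x-t$ with $A>0$, for as long as $(\psi_2)$ holds. Comparison gives $v_t\le0$. Then (8) is the integrated form of the supercooled Stefan problem, with temperature $v_t$, initial and boundary temperature $-1$, and latent heat $1+\operatorname{tr}A$. After nucleation at the origin, this solution develops no singular point.

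**Remark 3.** Monotonicity in time cannot be dropped. Let $\Omega=B_2$ and
$$\psi=|x|^2+x_1^4-1+(2N+1)t,$$
so that $F=12x_1^2-1$. Near $\{x_1=0\}$ the function $v\ge0$ is strictly supercaloric, hence positive for $t>0$.

On the other hand, contact persists for a short time at any point $x^*$ where $\psi(x^*,0)<0$ and $F>0$. To see this, take a small ball $B_r(x^*)$ on whose closure $v(\cdot,0)=0$ and $F\ge2Nc>0$. The function $v-c|x-x^*|^2$ is subcaloric where $v>0$ and nonpositive where $v=0$. For a short time it is also nonpositive on $\partial B_r(x^*)$. Hence $v(x^*,t)=0$.

Taking $x^*=\pm e_1/2$ shows that $\Lambda_t$ is disconnected for small $t>0$.

## 5. Differentiability in an Optimal Control Problem Governed by the Kirchhoff Flow

We take the obstacle as the control, as Adams and Lenhart [25] did for the heat operator. In general, solution maps of parabolic obstacle problems are only directionally differentiable; see Christof [26]. Here Theorem 4 yields a linear derivative.

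Let $\mathcal A$ be the open set of $w\in C^3(\overline\Omega)$ with $D^2w>0$ on $\overline\Omega$, $w>0$ on $\partial\Omega$ and $\min w<0$. Let $u_w$ solve (2) with $\psi=w$, and put
$$J(w)=\int_0^T\!\!\int_\Omega g(x,u_w)\,dx\,dt+\int_\Omega l(x,w)\,dx.$$
For $w\in\mathcal A$, take $\bar u$ as in Remark 1, define $S$ by $t(S)=T$, and write
$$H(s)=h(\|\bar u(s)\|),\qquad\mathbf G(s)=\int_\Omega g(x,\bar u(x,s))\,dx.$$
For $\phi\in C^3(\overline\Omega)$, consider the linear problem of finding a bounded $z\in C(\overline\Omega\times(0,\infty))$ such that
$$\begin{gathered}z_s=\Delta z\ \text{ in }\{\bar u<w\},\qquad z=\phi\ \text{ on }\{\bar u=w\},\qquad z=0\ \text{ on }\partial\Omega,\\ z(\cdot,s)\to\phi\chi_{\{w<0\}}\ \text{ in }L^1(\Omega)\text{ as }s\to0.\end{gathered}\tag{16}$$

**Theorem 5.** *Let $\Omega$ be bounded and convex, let $h\in C^1$ satisfy $(h_2)$, and let $g,l\in C^1(\overline\Omega\times\mathbb R)$. For every $w\in\mathcal A$, problem (16) has a unique solution, and $J$ is Gâteaux differentiable at $w$, with*
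$$J'(w)\phi=\int_0^S\Big(\frac1H\int_\Omega g_u(x,\bar u)z\,dx+\frac{\mathbf G(S)-\mathbf G}{H^2}\,\dot H\Big)ds+\int_\Omega l_w(x,w)\phi\,dx,\tag{17}$$
*where $\dot H=h'(\|\bar u\|)\|\bar u\|^{-1}\int_\Omega\nabla\bar u\cdot\nabla z\,dx$. In particular, a minimizer $w_0$ of $J$ on a convex set $\mathcal U\subset\mathcal A$ satisfies $J'(w_0)(w-w_0)\ge0$ for all $w\in\mathcal U$.*

*Proof.* The modulus of the difference of two solutions of (16) is subcaloric, with zero initial and lateral values. This gives uniqueness.

The state depends only on $\min\{w,0\}$. So, in differentiating it, we may cut off $\phi$ outside a neighbourhood of $\{w\le0\}$. Mark the quantities belonging to $w+\varepsilon\phi$ by a subscript $\varepsilon$, and put $z_\varepsilon=(\bar u_\varepsilon-\bar u)/\varepsilon$.

By (6), $|z_\varepsilon|\le\max|\phi|$. Testing the two variational inequalities with $\bar u+\varepsilon\phi$ and $\bar u_\varepsilon-\varepsilon\phi$ bounds $z_\varepsilon$ in $L^2(0,S+1;H^1_0)$. By (8),
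$$(\Delta-\partial_s)|z_\varepsilon-\phi|\ge-\max|\Delta\phi|.\tag{18}$$

On compact subsets of $\{\bar u<w\}$, $z_\varepsilon$ is caloric for small $\varepsilon$. On compact subsets of the interior of $\{\bar u=w\}$, it equals $\phi$ by Theorem 1(b). By Theorem 2, the free boundary is a null set. Hence a subsequence converges almost everywhere, and weakly in $L^2(0,S+1;H^1_0)$, to a function $z$ that also satisfies (18).

We check (16). At a free boundary point, regularity implies that the coincidence set asymptotically fills half of each small heat ball. The mean value inequality gives
$$\limsup|z-\phi|\le\tfrac12\limsup|z-\phi|$$
at that point, so $z$ attains the value $\phi$ continuously. Over compact subsets of $\overline\Omega\cap\{w>0\}$, the $z_\varepsilon$ are bounded caloric functions with zero initial and lateral values. In $\{w<0\}$, contact persists for a short time, as in Remark 3. Thus $z$ solves (16). By uniqueness the whole family converges, and $z$ is a bounded linear function of $\phi$.

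The norms $\|\bar u_\varepsilon(s)\|$ are bounded above and away from zero, uniformly in $\varepsilon$ and $s$. Also $\bar u_\varepsilon\to\bar u$ in $L^2(0,S+1;H^1_0)$, and
$$\frac{\|\bar u_\varepsilon\|-\|\bar u\|}{\varepsilon}=\frac{\int_\Omega\nabla(\bar u_\varepsilon+\bar u)\cdot\nabla z_\varepsilon\,dx}{\|\bar u_\varepsilon\|+\|\bar u\|}.$$
Therefore $(H_\varepsilon-H)/\varepsilon\rightharpoonup\dot H$ in $L^2(0,S+1)$, and $S_\varepsilon\to S$.

By (7), the first term of $J(w+\varepsilon\phi)$ equals $\int_0^{S_\varepsilon}\mathbf G_\varepsilon/H_\varepsilon\,ds$, where $\int_0^{S_\varepsilon}ds/H_\varepsilon=T$. Hence
$$\int_S^{S_\varepsilon}\frac{\mathbf G_\varepsilon}{H_\varepsilon}\,ds=\big(\mathbf G(S)+o(1)\big)\int_0^S\Big(\frac1H-\frac1{H_\varepsilon}\Big)ds.$$
Passing to the limit in the difference quotient of $J$ gives (17). ∎
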